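\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}

\title[The exact accuracy threshold]{The Exact Accuracy Threshold for Approximately Monotone Variational Inequalities and Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Inexact model, Variational inequality, Approximate monotonicity, Fixed point, Proximal method, Oracle complexity, Lower bound.}

\begin{document}

\begin{abstract}
An operator $g$ is $(\delta,q)$-monotone if $\langle g(x)-g(y),x-y\rangle\ge-\delta\|x-y\|^q$. This condition is a part of the higher degree inexact model of \cite{Alkousa}. We determine the smallest residual that can be guaranteed for such problems by a number of operator evaluations independent of the dimension. For fixed point problems with $\|T(x)-T(y)\|^2\le\omega(\|x-y\|^2)$ we find this threshold exactly, for every Bernstein function $\omega$. For $L$-Lipschitz $(\delta,q)$-monotone variational inequalities with a solution within distance $R$, and $L\to\infty$, the threshold tends to $c_q\delta R^{q-1}$ with an explicit $c_q$ when $q>1$. It is asymptotic to $\frac{\delta}{2}\sqrt{\ln(LR/\delta)}$ when $q=1$, and it has order $\delta^{1/(2-q)}L^{(1-q)/(2-q)}$ when $q<1$. A deterministic nested proximal method reaches every accuracy above the threshold, and no randomized method reaches any accuracy below it. A second method approaches a constant multiple of the threshold at the optimal rate $O(LR/N)$. Below a constant fraction of the threshold, the number of evaluations must be exponential in the dimension.
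\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Variational inequalities and fixed point equations describe equilibria of games, saddle points of Lagrangians and limits of many iterative procedures. In large-scale applications one can afford only a number of operator evaluations that is small compared with the dimension. It is therefore important to know which assumptions make such a budget sufficient.

Two extreme cases are well understood. If the operator is monotone and $L$-Lipschitz, and a solution lies within distance $R$, then $N$ evaluations give a residual $O(LR/N)$ in any dimension, and this rate is optimal \cite{Cai,ParkRyu,YoonRyu}. If the operator is only Lipschitz, the problem is that of finding a Brouwer fixed point. Then the number of evaluations is exponential in the dimension \cite{Babichenko,HPV,Rubinstein}. An exponential bound is now also known for nonconvex min-max problems \cite{Bernasconi}.

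Inexact models lead to the region between these cases. The $(\delta,L)$-oracle of \cite{Devolder} allows a constant error $\delta$, and its extension to variational inequalities \cite{Stonyakin} allows the same error in monotonicity. In \cite{Nabou} the constant error of the oracle was replaced by $\delta\|x-y\|^q$. Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh \cite{Alkousa} carried this idea over to general models and to variational inequalities. For an operator $g$, their condition of $(\delta,q)$-monotonicity reads
\begin{equation}\label{eq:mon}
\langle g(x)-g(y),x-y\rangle\ge-\delta\|x-y\|^q .
\end{equation}
The purpose of the degree $q$ is to weaken the effect of $\delta$ on the final accuracy. This leads to the question studied here: what is the best accuracy that any method can reach under \eqref{eq:mon} at a cost independent of the dimension?

The closest earlier results concern fixed points. Goebel \cite{Goebel} bounded the minimal displacement of a $\gamma$-Lipschitz map of a bounded convex set by a multiple of $\gamma-1$, and Kirk \cite{Kirk} gave a bound for H\"older maps. In infinite dimension the minimal displacement can be positive \cite{LinSternfeld}. Diakonikolas \cite{Diakonikolas} showed that Halpern iterations reach an error of the order of Goebel's bound efficiently. The Lipschitz results correspond to $q=2$. For $q<2$, the approach of \cite{Alkousa,Nabou} is to bound $\delta t^q$ by a single quadratic $\lambda t^2+\beta(\lambda)$. We are not aware of an earlier determination of the best accuracy in this range.

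In this paper we show that the answer involves all of these quadratics at once. The squared errors at different scales add up, and the square of the best residual contains the integral $\int\beta(\lambda)\,d\lambda$. The resulting bound is sharp, including its constant.

\subsection{Contributions}
We call the best residual reachable at a cost independent of the dimension the \emph{threshold} (see Definition \ref{def:threshold}).

\begin{itemize}
\item Consider maps with $\|T(x)-T(y)\|^2\le\omega(\|x-y\|^2)$, where $\omega$ is any Bernstein function, that have a fixed point within distance $R$. We prove that the square of the threshold equals
\begin{equation}\label{eq:E}
E(\omega,R):=\inf_{a>1}\left\{\frac{(a-1)^2R^2+(a-1)\,\omega^*(a)}{a}+\int_a^\infty\frac{\omega^*(b^2)}{2b^2}\,db\right\},
\end{equation}
where $\omega^*(c)=\sup_{s\ge0}\{\omega(s)-cs\}$ (Theorem \ref{th:exact}). The upper bound is deterministic and the lower bound holds for randomized methods.

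\item For Lipschitz $(\delta,q)$-monotone variational inequalities with $1\le q\le2$, we find the threshold with its sharp constant as $L\to\infty$ (Theorem \ref{th:VI}). It stays bounded for $q>1$ and grows like $\frac\delta2\sqrt{\ln(LR/\delta)}$ for $q=1$.

\item For every $q\in[0,2]$, we give a method whose residual after $N$ evaluations is $O(LR/N)$ plus a constant multiple of the threshold (Theorem \ref{th:fast}).

\item For every $q\in[0,2]$, we prove that reaching a sufficiently small constant fraction of the threshold requires exponentially many evaluations (Theorem \ref{th:exp}).
\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:basics} states the problems and defines the threshold. Sect.~\ref{sec:defs} introduces the two classes of problems and gives examples. Sect.~\ref{sec:nested} contains the nested proximal method and the upper bounds. Sect.~\ref{sec:lower} proves that these bounds are sharp. The method with the optimal rate is in Sect.~\ref{sec:fast}, and the exponential lower bound is in Sect.~\ref{sec:exp}. Sect.~\ref{sec:conclusion} concludes the paper.

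\section{Problem Statement and Fundamentals}\label{sec:basics}

Throughout, $\|\cdot\|$ is the Euclidean norm and the origin is the starting point. Let $Q\subseteq\R^n$ be a closed convex set with $0\in Q$, projection $P_Q$ and normal cone $N_Q$. For $g:Q\to\R^n$, the variational inequality asks for $x_*\in Q$ such that
\begin{equation}\label{eq:VI}
\langle g(x_*),x-x_*\rangle\ge0,\quad\forall x\in Q .
\end{equation}
With $G=g+N_Q$, this means $0\in G(x_*)$. The residual of $x\in Q$ is $\res(x)=\min\{\|\xi\|:\xi\in G(x)\}$. For $Q=\R^n$ it equals $\|g(x)\|$.

For $T:\R^n\to\R^n$, the fixed point problem asks for $x_*=T(x_*)$. In this case the residual is $\res(x)=\|x-T(x)\|$.

A method knows $Q$ and the parameters of the class of problems. It evaluates $g$ (or $T$) exactly at adaptively chosen points and then returns a point. Only the evaluations are counted.

\begin{definition}\label{def:threshold}
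A number $\eps>0$ is \emph{attainable} for a class $\mathcal C$ if there is $N$ with the following property. In every dimension, some possibly randomized method with at most $N$ evaluations returns, on each problem of $\mathcal C$, a point with $\res(x)\le\eps$ with probability at least $1/2$. The \emph{threshold} $\eps_*(\mathcal C)$ is the infimum of the attainable numbers.
\end{definition}

A function $\omega:[0,\infty)\to[0,\infty)$ is called a \emph{Bernstein function} \cite{Schilling} if $\omega(0)=0$ and
\begin{equation}\label{eq:bernstein}
\omega(s)=\omega_0+\omega_1s+\int_0^\infty(1-e^{-as})\,\nu(da),\quad\forall s>0,
\end{equation}
with $\omega_0,\omega_1\ge0$ and a nonnegative measure $\nu$. A jump at zero is allowed. All nonnegative combinations of the powers $s^{q/2}$, $q\in[0,2]$, are of this form.

By \eqref{eq:bernstein}, $\omega$ is nondecreasing, concave, and smooth on $(0,\infty)$. It is a pointwise limit of finite nonnegative combinations of the functions $1-e^{-as}$. The Cauchy--Schwarz inequality gives
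\begin{equation}\label{eq:logconvex}
\omega'(s+t)^2\le\omega'(2s)\,\omega'(2t),\quad\forall s,t>0 .
\end{equation}
The conjugate $\omega^*(c)=\sup_{s\ge0}\{\omega(s)-cs\}\in[0,\infty]$ is convex and nonincreasing.

We use two classical theorems. By Schoenberg's theorem \cite{Schoenberg}, $\R^n$ with the distance $\sqrt{\omega(\|x-y\|^2)}$ embeds isometrically into a Hilbert space. By Kirszbraun's theorem \cite{Wells}, a nonexpansive map from a subset of a Hilbert space to $\R^n$ has a nonexpansive extension to the whole space. Consequently, a map that satisfies
\begin{equation}\label{eq:modulus}
\|T(x)-T(y)\|^2\le\omega\left(\|x-y\|^2\right)
\end{equation}
on a subset of $\R^n$ extends to a map that satisfies \eqref{eq:modulus} on $\R^n$.

\section{Approximately monotone problems: Definitions and Examples}\label{sec:defs}

\begin{definition}\label{def:V}
Let $\delta,L,R>0$ and $q\in[0,2]$. The class $\mathcal V(\delta,L,q,R)$ consists of the problems \eqref{eq:VI} in which $g$ is $L$-Lipschitz and satisfies \eqref{eq:mon} on $Q$, and which have a solution with $\|x_*\|\le R$.
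\end{definition}

\begin{definition}\label{def:T}
Let $\omega$ be a Bernstein function and $R>0$. The class $\mathcal T(\omega,R)$ consists of the maps that satisfy \eqref{eq:modulus} on $\R^n$ and have a fixed point with $\|x_*\|\le R$.
\end{definition}

\begin{remark}\label{rem:beta}
For $\lambda>0$, set $\beta(\lambda)=\sup_{t\ge0}\{\min(\delta t^q,Lt^2)-\lambda t^2\}$. Since $N_Q$ is monotone, every problem of Definition \ref{def:V} satisfies
\begin{equation}\label{eq:defect}
\langle\xi-\xi',x-x'\rangle+\lambda\|x-x'\|^2\ge-\beta(\lambda),\quad\forall\,\xi\in G(x),\ \xi'\in G(x').
\end{equation}
The function $\beta$ is nonincreasing and vanishes for $\lambda\ge L$. It is at most $\beta_\infty(\lambda):=\sup_{t\ge0}\{\delta t^q-\lambda t^2\}$, where
\begin{equation}\label{eq:betainf}
\beta_\infty(\lambda)=\frac{2-q}{2}\,\delta\left(\frac{q\delta}{2\lambda}\right)^{\frac{q}{2-q}}\quad\text{for }0<q<2 .
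\end{equation}
For $q=0$ we have $\beta_\infty\equiv\delta$. For $q=2$, $\beta_\infty$ is zero on $[\delta,\infty)$ and infinite elsewhere. The quantity \eqref{eq:betainf} is the error $\widehat\delta$ of \cite{Alkousa,Nabou}, with $\lambda=q\rho/2$ in their notation.
\end{remark}

\begin{remark}
In \cite[Theorem 7.3]{Alkousa}, a bound on the weak gap is stated that tends to zero for every $q>0$. Such a bound needs a further assumption. For $q=1$ and $Q=[0,1]$, the zero function is a model, in the sense of \cite[Definition 7.1]{Alkousa}, of both functions $\psi(x,y)=\pm\delta(x-y)$. Every point has a gap of at least $\delta/2$ for one of them.

In our setting the oracle is exact, so this obstruction is absent. Weak solutions may still fail to exist, as for $g(x)=-\delta x$ on $[-1,1]$. For this reason we measure the accuracy by the residual.
\end{remark}

\begin{example}(\textit{Perturbations of monotone operators}).
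Let $g=g_0+e$, where $g_0$ is monotone and $\|e(x)-e(y)\|\le\delta\|x-y\|^{q-1}$. Then \eqref{eq:mon} holds. Bounded perturbations give $q=1$, H\"older ones give $1<q<2$, and Lipschitz ones give $q=2$.
\end{example}

\begin{example}(\textit{Approximately convex-concave saddle point problems}).
Suppose that each of the functions $\phi=F(\cdot,v)$ and $\phi=-F(u,\cdot)$ satisfies
\[
\phi(z')\ge\phi(z)+\langle\nabla\phi(z),z'-z\rangle-\frac\delta4\|z'-z\|^q .
\]
Adding four such inequalities gives \eqref{eq:mon} for $g=(\nabla_uF,-\nabla_vF)$.
\end{example}

\begin{example}\label{ex:coco}(\textit{Approximately cocoercive operators}).
Let $\varphi$ be a Bernstein function, for instance $\varphi(s)=\delta s^{q/2}$, and let $\ell>0$. Expanding a square shows that
\[
\langle g(x)-g(y),x-y\rangle\ge\frac1\ell\|g(x)-g(y)\|^2-\varphi\left(\|x-y\|^2\right)
\]
holds if and only if $T=I-\frac2\ell g$ satisfies \eqref{eq:modulus} with $\omega(s)=s+\frac4\ell\varphi(s)$.
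\end{example}

\section{Nested proximal method}\label{sec:nested}

In this section we start from a strongly regularized problem and remove the regularization in small steps.

The \emph{graph} of a problem is the set of pairs $(x,T(x))$, or of pairs $(x,\xi)$ with $\xi\in G(x)$. Let $W$ be a linear combination of the two components of a pair. A \emph{$B$-solver for $W$} is a deterministic procedure that receives a target $p\in\R^n$ and returns a point of the graph with $\|W-p\|^2\le B$. Its number of evaluations must be bounded in terms of the parameters of the class and an upper bound on $\|p\|$, independently of $n$.

\subsection{One level of the method}
Let $u$ and $v$ be two such linear combinations. Assume that for some $\alpha>0$ and $\beta_0,\beta_1\ge0$, any two points of the graph satisfy
\begin{equation}\label{eq:uv}
\langle u-u',v-v'\rangle\ge\max\left\{-\beta_0,\ \alpha\|v-v'\|^2-\beta_1\right\}.
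\end{equation}
Algorithm \ref{alg:level} turns a solver for $u+hv$ into a solver for $u$. Its step is of the hybrid proximal type of \cite{Solodov}, used here with an absolute error.

\begin{algorithm}[H]
\caption{One level of the nested proximal method.}\label{alg:level}
\textbf{Inputs:} target $p$, numbers $h,\tau>0$, a $B$-solver for $u+hv$.
\begin{algorithmic}[1]
\STATE Set $B^+=B+h\beta_0+\tau$, $\eta=\tau/(2hB^+)$, $s_0=0$.
\FOR{$k\ge0$}
\STATE Call the solver with the target $p+hs_k$. Let $u_k,v_k$ be the values of $u,v$ at its answer, and let $w_k=u_k-p$.
\STATE If $\|w_k\|^2\le B^+$, return this answer. Otherwise set $s_{k+1}=s_k-\eta w_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:level}
Algorithm \ref{alg:level} is a $(B+h\beta_0+\tau)$-solver for $u$.
\end{lemma}

\begin{proof}
We must bound the number of calls and the norms of their targets. From $\|w_k+h(v_k-s_k)\|^2\le B$ we get $2h\langle w_k,s_k-v_k\rangle\ge\|w_k\|^2-B$. Since $\eta h\le1/2$, a failed test at step $k$ implies
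\[
2\langle w_k,s_k-v_k\rangle-\eta\|w_k\|^2\ge\frac{(1-\eta h)B^+-B}{h}=\beta_0+\frac{\tau}{2h}.
\]
Hence, for every $s\in\R^n$,
\[
\|s_{k+1}-s\|^2\le\|s_k-s\|^2-\eta\left(\beta_0+\frac\tau{2h}+2\langle w_k,v_k-s\rangle\right).
\]
If the first $K\ge1$ tests fail, summation gives
\begin{equation}\label{eq:sum}
\frac{\|s_K-s\|^2}{\eta K}+\beta_0+\frac\tau{2h}+\frac2K\sum_{k<K}\langle w_k,v_k-s\rangle\le\frac{\|s\|^2}{\eta K}.
\end{equation}

Let $u_*,v_*$ be the values of $u,v$ at the solution, that is, at $(x_*,x_*)$ or $(x_*,0)$. They are fixed multiples of $x_*$. Choose $\rho\ge\max\{\|p\|,\|u_*\|,\|v_*\|\}$. By \eqref{eq:uv},
\[
2\langle w_k,v_k-v_*\rangle\ge2\alpha\|v_k-v_*\|^2-2\beta_1-4\rho\|v_k-v_*\|\ge\alpha\|v_k-v_*\|^2-C,
\]
where $C=2\beta_1+4\rho^2/\alpha$. Put $\bar v=\frac1K\sum_{k<K}v_k$. Then \eqref{eq:sum} with $s=v_*$ yields
\begin{equation}\label{eq:apriori}
\|s_K-v_*\|^2\le\rho^2+\eta KC,\qquad\alpha\|\bar v-v_*\|^2\le C+\rho^2/\eta .
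\end{equation}
Next,
\[
\frac2K\sum_{k<K}\langle w_k,v_k-\bar v\rangle=\frac1{K^2}\sum_{k,l<K}\langle u_k-u_l,v_k-v_l\rangle\ge-\beta_0 .
\]
So \eqref{eq:sum} with $s=\bar v$ gives $K\le2h\|\bar v\|^2/(\eta\tau)$. Together with \eqref{eq:apriori}, this bounds $K$ and all the targets independently of $n$.
\end{proof}

The next lemma allows us to aim at an unknown target. Here too the squares of the errors add.

\begin{lemma}\label{lem:anchor}
Let $B,\rho,\tau>0$, and let a $B$-solver for $W$ be given. With a number of evaluations independent of $n$, one can compute a list of points of the graph with the following property. For every $p_*$ with $\|p_*\|\le\rho$, some point of the list satisfies $\|W-p_*\|^2\le\rho^2+B+\tau$.
\end{lemma}

\begin{proof}
Set $\eta=\tau/(2B)$ and $p_0=0$. For $k=0,\dots,\lceil2\rho^2/(\eta\tau)\rceil$, call the solver with the target $p_k$, let $W_k$ be the value of $W$ at its answer, and set $p_{k+1}=p_k-\eta(W_k-p_k)$. Then $\|p_k\|\le k\eta\sqrt B$, and
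\[
\|p_{k+1}-p_*\|^2=(1+\eta)\|p_k-p_*\|^2-\eta\|W_k-p_*\|^2+\eta(1+\eta)\|W_k-p_k\|^2 .
\]
If $\|p_k-p_*\|\le\rho$ and $\|W_k-p_*\|^2>\rho^2+B+\tau$, the right-hand side is at most $\|p_k-p_*\|^2-\eta\tau/2$. This cannot happen at all the steps.
\end{proof}

\subsection{Fixed point problems}

\begin{theorem}\label{th:upperT}
For the class $\mathcal T(\omega,R)$, every $\eps>\sqrt{E(\omega,R)}$ is attainable by a deterministic method.
\end{theorem}

\begin{proof}
Fix $a>1$ with $\omega^*(a)<\infty$, a grid $a=a_0<\dots<a_m$, and $\tau>0$. At level $j$ we take $u=a_jx-T(x)$ and $v=a_jx+T(x)$. Then
\[
\langle u-u',v-v'\rangle=a_j^2\|x-x'\|^2-\|T(x)-T(x')\|^2 .
\]
This is at least $-\omega^*(a_j^2)$. It is also at least $(a_j^2-a)\|x-x'\|^2-\omega^*(a)$, while $\|v-v'\|^2\le2(a_j^2+a)\|x-x'\|^2+2\omega^*(a)$. Thus \eqref{eq:uv} holds with $\beta_0=\omega^*(a_j^2)$ and suitable $\alpha,\beta_1$.

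We construct $B_j$-solvers for $a_jx-T(x)$, in the order $j=m,\dots,0$. For $j=m$, take $h=1$. Since $u+v=2a_mx$, one evaluation is a $0$-solver for $u+v$. Lemma \ref{lem:level} gives $B_m=\omega^*(a_m^2)+\tau$.

For $j<m$, take $h=(a_{j+1}-a_j)/(a_{j+1}+a_j)$. Then
\[
u+hv=(1-h)\left(a_{j+1}x-T(x)\right),\qquad(1-h)^2\le a_j/a_{j+1}.
\]
Lemma \ref{lem:level} gives $B_j=(1-h)^2B_{j+1}+h\omega^*(a_j^2)+\tau$, and so
\[
\frac{B_j}{a_j}\le\frac{B_{j+1}}{a_{j+1}}+(a_{j+1}-a_j)\frac{\omega^*(a_j^2)}{2a_j^2}+\tau .
\]
Choose $a_m$ large, then the grid fine, and then $\tau$ small. The resulting bound on $B_0/a$ is arbitrarily close to the integral in \eqref{eq:E}.

Apply Lemma \ref{lem:anchor} to $W=ax-T(x)$ with $p_*=(a-1)x_*$ and $\rho=(a-1)R$. Write $z=x-x_*$ and $y=T(x)-x_*$, so that $W-p_*=az-y$. For some point of the list,
\begin{align*}
a\|z-y\|^2&=\|az-y\|^2+(a-1)\left(\|y\|^2-a\|z\|^2\right)\\
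&\le(a-1)^2R^2+B_0+\tau+(a-1)\,\omega^*(a).
\end{align*}
We return the point of the list with the smallest residual. It remains to choose $a$ nearly optimal in \eqref{eq:E}.
\end{proof}

\subsection{Variational inequalities}

\begin{theorem}\label{th:upperV}
For the class $\mathcal V(\delta,L,q,R)$, a number $\eps>0$ is attainable by a deterministic method whenever
\begin{equation}\label{eq:upperV}
\eps^2>\inf_{\mu>0}\left\{4\mu^2R^2+4\mu\beta(\mu)+\int_{2\mu}^\infty\beta(\lambda)\,d\lambda\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\mu$ with $\beta(\mu)<\infty$, a grid $2\mu=\lambda_0<\dots<\lambda_m$ with $\lambda_m\ge2L$, and $\tau>0$. For a target $p$, consider the step
\begin{equation}\label{eq:base}
x^+=P_Q\left(\frac{p-g(x)}{\lambda_m}\right),\qquad\xi^+=g(x^+)+p-g(x)-\lambda_mx^+\in G(x^+).
\end{equation}
It satisfies $\|\xi^++\lambda_mx^+-p\|\le L\|x^+-x\|$. The map $x\mapsto x^+$ is a contraction with factor $1/2$. Since $x_*=P_Q(x_*-g(x_*)/\lambda_m)$, it moves $x_*$ by at most $R+\|p\|/\lambda_m$. Its fixed point therefore has norm at most $3R+2\|p\|/\lambda_m$. Iterating \eqref{eq:base} from the origin gives a $\tau$-solver for $\xi+\lambda_mx$.

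For $j<m$, take $u=\xi+\lambda_jx$, $v=x$ and $h=\lambda_{j+1}-\lambda_j$. By \eqref{eq:defect}, condition \eqref{eq:uv} holds with $\beta_0=\beta(\lambda_j)$, $\alpha=\mu$ and $\beta_1=\beta(\mu)$. Repeated use of Lemma \ref{lem:level} gives a $B$-solver for $\xi+2\mu x$ with
\[
B=\sum_{j<m}(\lambda_{j+1}-\lambda_j)\beta(\lambda_j)+(m+1)\tau .
\]
This can be made arbitrarily close to the integral in \eqref{eq:upperV}.

Apply Lemma \ref{lem:anchor} with $p_*=2\mu x_*$, and write $z=x-x_*$. By \eqref{eq:defect}, some point of the list satisfies
\[
\|\xi\|^2=\|\xi+2\mu z\|^2-4\mu\langle\xi+\mu z,z\rangle\le4\mu^2R^2+B+\tau+4\mu\beta(\mu).
\]
We return the point of the list with the smallest $\|\xi\|$.
\end{proof}

\begin{remark}
The costs of the levels multiply. Our bound on the number of evaluations therefore grows very quickly as $\eps$ approaches the limit in these theorems. Sect.~\ref{sec:fast} removes this growth for variational inequalities, at the price of a constant factor in the accuracy.
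\end{remark}

\section{Lower bounds and the exact threshold}\label{sec:lower}

In this section we prove that Theorem \ref{th:upperT} cannot be improved. The hard map is a nonlinear shift, in the spirit of Kakutani's map without fixed points \cite{Kakutani}. If a tail of its argument has squared norm $v$, then the next tail of its value has squared norm
\[
\kappa(v):=\tfrac12\,\omega(2v).
\]
The idea of summing orthogonal increments over all scales was suggested by the optimization of spherical spin glasses \cite{Subag}.

\subsection{The chain map}
For $y\in\R_+^M$, set $v_t=\sum_{i\ge t}y_i^2$, with $v_{M+1}=0$, and define
\[
C_t(y)=\sqrt{\kappa(v_t)-\kappa(v_{t+1})},\quad t=1,\dots,M .
\]
For $V,V'\ge0$, set $d(V,V')=\sqrt{\omega(V+V')-\kappa(V)-\kappa(V')}$. The radicand is nonnegative because $\omega$ is concave.

\begin{lemma}\label{lem:chain}
The function $d$ satisfies the triangle inequality, and
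\begin{equation}\label{eq:chain}
\|C(y)-C(y')\|^2+d\left(\|y\|^2,\|y'\|^2\right)^2\le\omega\left(\|y-y'\|^2\right),\quad\forall y,y'\in\R_+^M .
\end{equation}
\end{lemma}

\begin{proof}
First let $\omega(s)=2(1-e^{-as/2})$. Then $\kappa(v)=1-e^{-av}$ and $d(V,V')=|e^{-aV/2}-e^{-aV'/2}|$.

Let $\mathbb P_y$ be the law of a vector $Z$ of $M$ independent Poisson variables with means $ay_t^2$. Let $I$ be the largest index with $Z_I>0$, and put $I=0$ if $Z=0$. Then $\mathbb P_y(I=t)=C_t(y)^2$ for $t\ge1$, and $\mathbb P_y(I=0)=e^{-a\|y\|^2}$. The left-hand side of \eqref{eq:chain} is therefore
\begin{align*}
2-2\sum_{t=0}^M\sqrt{\mathbb P_y(I=t)\,\mathbb P_{y'}(I=t)}&\le2-2\sum_z\sqrt{\mathbb P_y(Z=z)\,\mathbb P_{y'}(Z=z)}\\
&=2-2e^{-a\|y-y'\|^2/2}.
\end{align*}
Here we applied the Cauchy--Schwarz inequality on each event $\{I=t\}$.

In general, $C_t^2$ and $d^2$ depend linearly on $\omega$. The function $(A,A')\mapsto(\sqrt A-\sqrt{A'})^2$ is convex and positively homogeneous, hence subadditive. So \eqref{eq:chain} is preserved by nonnegative combinations of functions $\omega$. The triangle inequality is preserved as well, by Minkowski's inequality. Both pass to pointwise limits.
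\end{proof}

If $\omega(s)\le s$ for all $s$, then $E(\omega,R)=0$ and no lower bound is needed. Assume from now on that $\omega(s)>s$ for some $s$. Let $R_0$ be the largest $r\in(0,R]$ with $\kappa(r^2)\ge r^2$. By concavity,
\begin{equation}\label{eq:R0}
\kappa(v)>v\ \text{ for }0<v<R_0^2,\qquad\text{and}\qquad\omega'(2R_0^2)<1\ \text{ if }R_0<R .
\end{equation}
Define $S:\R_+^M\to\R_+^M$ by
\begin{equation}\label{eq:S}
\begin{gathered}
S(y)=\left(f(\|y\|^2),\,C_1(y),\dots,C_{M-1}(y)\right),\\
f(V)=\sqrt{\kappa(R_0^2)-R_0^2+d(V,R_0^2)^2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:residual}
If $y\in\R_+^M$ and $y_M=0$, then $\|y-S(y)\|^2\ge E(\omega,R)$.
\end{lemma}

\begin{proof}
Write $S=S(y)$ and $V=\|y\|^2$. By \eqref{eq:S},
\begin{equation}\label{eq:tails}
\sum_{i>t}S_i^2=\kappa(v_t)\ \ (t\ge1),\qquad\|S\|^2=\Sigma(V):=\omega(R_0^2+V)-R_0^2\ge\kappa(V).
\end{equation}
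The last inequality holds for every $V\ge0$. Assume first that $V>0$. For $c\ge1$, put
\[
\Lambda(V,c)=\left(1-\frac1c\right)\Sigma(V)-(c-1)V+\int_c^\infty\frac{\omega^*(b^2)}{2b^2}\,db .
\]

\emph{Step 1: if $c\ge1$ and $c^2\ge\omega'(2V)$, then $\|y-S\|^2\ge\Lambda(V,c)$.}
Direct integration gives $\int_1^\infty b^{-2}(S_i^2-b^2y_i^2)_+\,db=(S_i-y_i)_+^2$. Hence
\begin{equation}\label{eq:layers}
\|y-S\|^2\ge\int_1^\infty\frac{H(b)}{b^2}\,db,\qquad H(b):=\sum_{i=1}^M\left(S_i^2-b^2y_i^2\right)_+ .
\end{equation}
For $b\le c$ we use $H(b)\ge\Sigma(V)-b^2V$. Now let $b>c$. Every $v\in[0,V]$ lies in some interval $[v_{t+1},v_t]$, and then \eqref{eq:tails} gives
\[
H(b)\ge\kappa(v_t)-b^2v_{t+1}\ge\kappa(v)-b^2v .
\]
Since $\kappa'(V)=\omega'(2V)<b^2$, the supremum of the last expression over $[0,V]$ equals its supremum over $[0,\infty)$. Thus $H(b)\ge\frac12\omega^*(b^2)$. Substituting both bounds in \eqref{eq:layers} proves the claim.

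\emph{Step 2: the choice of $c$.}
For $U>0$, set
\[
c(U)=\sqrt{\omega'(2U)},\qquad a(U)=\max\{1,\omega'(R_0^2+U)\}.
\]
For $U\ge R_0^2$ we have $c(U)\le a(U)$. Let $V_0$ be the smallest $U\ge V$ with $c(U)\le a(U)$, and put $a=a(V_0)$. We claim that
\begin{equation}\label{eq:step2}
\Lambda\left(V,\max\{c(V),a(V)\}\right)\ge\Lambda(V_0,a).
\end{equation}
This is clear if $V_0=V$. Otherwise $c(U)>a(U)$ on $[V,V_0)$, and $c(V_0)=a$. At the points $(U,c(U))$ with $U$ in this interval, we have $\frac12\omega^*(c^2)=\kappa(U)-c^2U$, and therefore
\[
\frac{\partial\Lambda}{\partial U}=\left(1-\frac1c\right)\left(\omega'(R_0^2+U)-c\right)\le0,\qquad
\frac{\partial\Lambda}{\partial c}=\frac{\Sigma(U)-\kappa(U)}{c^2}\ge0 .
\]
As $c(U)$ is nonincreasing, so is $\Lambda(U,c(U))$ on $[V,V_0]$. This proves \eqref{eq:step2}.

\emph{Step 3: $\Lambda(V_0,a)\ge E(\omega,R)$.}
Suppose that $a=1$. Then $\omega'(2V_0)\le1$, so $\omega^*(1)<\infty$. Hence $\Lambda(V_0,1)$ is the limit of the expression in braces in \eqref{eq:E} as its parameter decreases to $1$.

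Suppose that $a>1$. Then $a=\omega'(R_0^2+V_0)$, and \eqref{eq:logconvex} gives
\[
a^2\le\omega'(2V_0)\,\omega'(2R_0^2)\le a^2\,\omega'(2R_0^2).
\]
By \eqref{eq:R0}, this forces $R_0=R$. Also, the supremum defining $\omega^*(a)$ is attained at $R^2+V_0$, so $\Sigma(V_0)-aV_0=\omega^*(a)+(a-1)R^2$. Hence $\Lambda(V_0,a)$ equals the expression in braces in \eqref{eq:E}.

The three steps prove the lemma for $V>0$. For any $c$ as in Step 1, we also have $\frac12\omega^*(c^2)\le\kappa(V)\le\Sigma(V)$, which gives $\Lambda(V,c)\le\Sigma(V)$. So $E(\omega,R)\le\Sigma(V)$ for all $V>0$. Letting $V\to0$ gives $E(\omega,R)\le\Sigma(0)=\|S(0)\|^2$, which is the remaining case.
\end{proof}

\subsection{Fixed point problems}
We hide the chain by a random rotation, a standard device in oracle lower bounds (see \cite{Carmon}). The fixed point is placed in a direction that the answers do not reveal.

\begin{theorem}\label{th:exact}
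For every Bernstein function $\omega$ and every $R>0$,
\[
\eps_*\left(\mathcal T(\omega,R)\right)=\sqrt{E(\omega,R)} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upperT}. Fix $0<\eps<\sqrt{E(\omega,R)}$ and a number $N$ of evaluations. Put $M=N+1$, and regard the output as the $M$-th query.

\emph{The instance.}
Choose $R_1<R_0$ close to $R_0$, and then a small $\tau\in(0,1/2]$. Put $\rho^2=(1-\tau)R_1^2$. By \eqref{eq:R0}, we may assume that $\kappa(\rho^2)\ge R_1^2$. Let $\widetilde S$ be the map \eqref{eq:S} with $f$ replaced by
\[
\widetilde f(V)=\sqrt{\kappa(\rho^2)-R_1^2+d(V,\rho^2)^2}.
\]
The triangle inequality for $d$ gives $|\widetilde f(V)-\widetilde f(V')|\le d(V,V')$ and
\[
\sup_V|\widetilde f(V)-f(V)|\le\theta:=\left|\sqrt{\kappa(\rho^2)-R_1^2}-\sqrt{\kappa(R_0^2)-R_0^2}\right|+d(\rho^2,R_0^2).
\]
Our choices make $\theta$ as small as we wish.

For orthonormal vectors $u_0,\dots,u_M\in\R^n$, set $x_*=R_1u_0$ and
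\[
\mathcal K=\{x:|\langle u_0,x\rangle|\le\tau\|x\|\},\qquad y_t(x)=\frac{\left(\langle u_t,x\rangle-\tau\|x\|\right)_+}{1+\tau\sqrt M}\quad(1\le t\le M).
\]
The map $y(\cdot)$ is nonexpansive, and $x_*\notin\mathcal K$. Define
\[
T(x)=\sum_{t=1}^M\widetilde S_t(y(x))\,u_t\quad(x\in\mathcal K),\qquad T(x_*)=x_* .
\]
By Lemma \ref{lem:chain}, $T$ satisfies \eqref{eq:modulus} on $\mathcal K$. Let $x\in\mathcal K$ and $V=\|y(x)\|^2$. Since $V\le\|x\|^2/(1+\tau)^2\le(1-\tau)\|x\|^2$, we have
\[
\|x-x_*\|^2\ge(1-\tau)\left(\|x\|^2+R_1^2\right)\ge V+\rho^2 .
\]
On the other hand,
\[
\|T(x)-x_*\|^2\le R_1^2+\widetilde f(V)^2+\kappa(V)=\omega(V+\rho^2).
\]
Thus \eqref{eq:modulus} holds on $\mathcal K\cup\{x_*\}$, and $T$ extends to a map in $\mathcal T(\omega,R)$.

\emph{The residual.}
Let $x\in\mathcal K$ and $y=y(x)$, and suppose that $y_M=0$. Put $r=\|x-T(x)\|$ and $\widetilde r=\|y-\widetilde S(y)\|$. Lemma \ref{lem:residual} gives $\widetilde r\ge\sqrt{E(\omega,R)}-\theta$.

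We first bound $\|y\|$. Let $Uy=(0,y_1,\dots,y_{M-1})$. By \eqref{eq:bernstein} we have $C_t(y)^2\ge\omega_1y_t^2$, so
\[
\|\widetilde S(y)-\sqrt{\omega_1}\,Uy\|^2\le\|\widetilde S(y)\|^2-\omega_1V\le\omega(R^2+V)-\omega_1V=o(V)
\]
as $V\to\infty$. The matrix $I-\sqrt{\omega_1}\,U$ is invertible. Hence $\|y\|\le A(1+\widetilde r)$, where $A$ depends only on $\omega$, $R$ and $M$.

The vector with the coordinates $\langle u_t,x\rangle_+$ is within $r$ of the nonnegative vector $\widetilde S(y)$. It is also within $2\tau\sqrt M\|x\|$ of $y$. Moreover, $\|x\|\le r+\widetilde r+\|y\|$. Therefore
\[
\widetilde r\le r+2\tau\sqrt M\left(r+(A+1)(1+\widetilde r)\right).
\]
For small enough $\theta$ and $\tau$, this implies $r>\eps$.

\emph{The queries.}
Draw $u_0,\dots,u_M$ uniformly at random, and fix the random choices of the method. Run the method with simulated answers, in which the $t$-th query $x_t$ receives
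\[
\sum_{i\le t}\widetilde S_i\left(y_1(x_t),\dots,y_{t-1}(x_t),0,\dots,0\right)u_i .
\]
Then $x_t$ is a function of $u_1,\dots,u_{t-1}$. Given these vectors, each $u_i$ with $i=0$ or $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. By Chebyshev's inequality, with probability at least $1-\frac{M(M+1)}{\tau^2(n-M)}$ we have $|\langle u_i,x_t\rangle|\le\tau\|x_t\|$ for all such $i$ and $t$.

On this event, $x_t\in\mathcal K$ and $y_i(x_t)=0$ for $i\ge t$. So the simulated answers are the true ones, and the output $x_M$ has a residual larger than $\eps$. For large $n$ the event has probability above $1/2$. By averaging, the method fails with probability above $1/2$ for some fixed choice of $u_0,\dots,u_M$.
\end{proof}

\begin{remark}
We list three cases of Theorem \ref{th:exact}.

(a) For $\|T(x)-T(y)\|\le\|x-y\|+\delta$, we have $\omega^*(c)=\delta^2c/(c-1)$, and
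\[
\eps_*^2=\delta^2+\min_{a>1}\left\{\frac{(a-1)^2R^2}{a}+\frac{\delta^2}{4}\ln\frac{a+1}{a-1}\right\}.
\]
Thus $\eps_*\sim\frac\delta2\sqrt{\ln(R/\delta)}$ as $R/\delta\to\infty$.

(b) Let $\|T(x)-T(y)\|\le H\|x-y\|^\nu$ with $0<\nu<1$, and let $2R^2>H^{2/(1-\nu)}$. Then $R_0<R$, so only the case $a=1$ occurs in Step 3 of Lemma \ref{lem:residual}. The proofs above give
\[
\eps_*^2=\int_1^\infty\frac{\omega^*(b^2)}{2b^2}\,db=\frac{(1-\nu)^2}{2(1+\nu)}\,\nu^{\frac{\nu}{1-\nu}}H^{\frac2{1-\nu}} .
\]

(c) For $\gamma$-Lipschitz maps with $\gamma>1$, we get $\eps_*=(\gamma-1/\gamma)R$. This agrees with the limit of the bound for contractions in \cite{ParkRyu}, continued formally to $\gamma>1$. The integral in \eqref{eq:E} plays no role in this case.
\end{remark}

\subsection{Variational inequalities}
Set $c_2=2$, and for $1<q<2$ define $c_q>0$ by
\[
c_q^2=q^q(q-1)^{1-q}A_q^{2-q},\qquad A_q=1+\frac{2-q}{8(q-1)}\,4^{-\frac{q-1}{2-q}} .
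\]

\begin{theorem}\label{th:VI}
Let $\eps_*=\eps_*(\mathcal V(\delta,L,q,R))$.
\begin{enumerate}
\item[(i)] If $1<q\le2$, then $\eps_*\le c_q\delta R^{q-1}$ for every $L$, and $\eps_*\to c_q\delta R^{q-1}$ as $L\to\infty$.
\item[(ii)] If $q=1$ and $LR\ge\delta$, then $\left|\eps_*^2-\frac{\delta^2}4\ln\frac{LR}\delta\right|\le4\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Let $\Psi(\mu)$ be the expression in braces in \eqref{eq:upperV}, with $\beta_\infty$ in place of $\beta$. For $q=2$, its minimum is $\Psi(\delta)=4\delta^2R^2$. For $1<q<2$, substitute $\mu=\frac q2\delta t^{q-2}$. By \eqref{eq:betainf},
\[
\Psi(\mu)=\delta^2\left(q^2R^2t^{2q-4}+q(2-q)A_q\,t^{2q-2}\right).
\]
The minimum is attained at $t^2=qR^2/((q-1)A_q)$ and equals $c_q^2\delta^2R^{2q-2}$.

For $q=1$, we have $\beta(\lambda)\le\delta^2/(4\lambda)$, and $\beta(\lambda)=0$ for $\lambda\ge L$. The choice $\mu=\delta/(2R)$ in \eqref{eq:upperV} gives $\eps_*^2\le2\delta^2+\frac{\delta^2}4\ln\frac{LR}\delta$.

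\emph{Lower bounds.}
Put $\ell=L/2$ and $r=(\delta/\ell)^{1/(2-q)}$. For $q=2$, take $r=0$ and assume $\ell\ge\delta$. The function $\varphi(s)=\delta\left((s+r^2)^{q/2}-r^q\right)$ is a Bernstein function, and
\[
\delta s^{q/2}-\delta r^q\le\varphi(s)\le\min\{\delta s^{q/2},\ell s\}.
\]
In particular, $\varphi^*\ge\beta_\infty-\delta r^q$.

Let $\omega(s)=s+\frac4\ell\varphi(s)$. Every $T\in\mathcal T(\omega,R)$ is $\sqrt5$-Lipschitz. By Example \ref{ex:coco}, the operator $g=\frac\ell2(I-T)$ on $Q=\R^n$ then belongs to $\mathcal V(\delta,L,q,R)$. Apply Theorem \ref{th:exact}, and substitute $a=1+4\mu/\ell$ and $b^2=1+4\lambda/\ell$ in \eqref{eq:E}. This gives
\begin{equation}\label{eq:lowerV}
\eps_*^2\ge\inf_{\mu>0}\left\{\frac{4\mu^2R^2+4\mu\varphi^*(\mu)}{1+4\mu/\ell}+\int_{2\mu+4\mu^2/\ell}^\infty\frac{\varphi^*(\lambda)\,d\lambda}{(1+4\lambda/\ell)^{3/2}}\right\}.
\end{equation}

For (i), let $L\to\infty$ along any sequence, so that $r\to0$. Take nearly optimal values of $\mu$ in \eqref{eq:lowerV}. They are bounded, because $\eps_*$ is bounded. Pass to a subsequence on which they converge to some $\mu_0\ge0$. By Fatou's lemma, $\int_{2\mu_0}^\infty\beta_\infty<\infty$, so $\mu_0>0$. Fatou's lemma and the lower semicontinuity of $\beta_\infty$ now give $\liminf\eps_*^2\ge\Psi(\mu_0)\ge c_q^2\delta^2R^{2q-2}$.

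For (ii), we have $\varphi^*(\lambda)\ge\frac{\delta^2}{4\lambda}-\frac{\delta^2}\ell$ and $(1+4\lambda/\ell)^{-3/2}\ge1-6\lambda/\ell$. So the integrand in \eqref{eq:lowerV}, which is nonnegative, is at least $\frac{\delta^2}{4\lambda}-\frac{3\delta^2}\ell$. If $\mu\le\ell/4$, we integrate only over $[3\mu,\ell]$. The expression in braces is then at least
\[
2\mu^2R^2+\frac{\delta^2}4\ln\frac\ell{3\mu}-3\delta^2\ge\frac{\delta^2}4\ln\frac{LR}\delta-4\delta^2,
\]
where we used $\ln(\mu R/\delta)\le(\mu R/\delta)^2$. If $\mu>\ell/4$, its first term is at least $L^2R^2/32$, which exceeds the same bound.
\end{proof}

\section{Fast method for $(\delta,q)$-monotone variational inequalities}\label{sec:fast}

In this section and the next, we assume that $L\ge4\delta R^{q-2}$ and set
\begin{equation}\label{eq:sigma}
\sigma=\begin{cases}
\delta R^{q-1},&1<q\le2,\\[2pt]
\delta\sqrt{\ln(LR/\delta)},&q=1,\\[2pt]
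\delta^{\frac1{2-q}}L^{\frac{1-q}{2-q}},&0\le q<1 .
\end{cases}
\end{equation}
Algorithm \ref{alg:fast} visits each level only once. It combines Mirror Prox \cite{Nemirovski} with recursive regularization, which was introduced in \cite{AllenZhu} and applied to saddle point problems in \cite{ChenLuo}. The point of the analysis is that the errors of the levels add in squares.

\begin{algorithm}[H]
\caption{Mirror Prox with increasing regularization.}\label{alg:fast}
\textbf{Inputs:} $L>0$ and $\lambda_0\in(0,L]$.
\begin{algorithmic}[1]
\STATE Set $x_0=p_0=0$ and $\lambda_j=2^j\lambda_0$. Let $m$ be the first index with $\lambda_m\ge2L$.
\FOR{$j=0,\dots,m-1$}
\STATE Set $g_j(x)=g(x)+\lambda_jx-p_j$, $\eta_j=1/(L+\lambda_j)$, $K_j=\lceil8/(\eta_j\lambda_j)\rceil$, $z_0=x_j$.
\STATE For $k=0,\dots,K_j-1$, compute
\[
v_k=P_Q\left(z_k-\eta_jg_j(z_k)\right),\qquad z_{k+1}=P_Q\left(z_k-\eta_jg_j(v_k)\right).
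\]
\STATE Set $x_{j+1}=\frac1{K_j}\sum_{k<K_j}v_k$ and $p_{j+1}=p_j+\lambda_jx_{j+1}$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $y=P_Q\left((p_m-g(x_m))/\lambda_m\right)$.
\end{algorithm}

\begin{theorem}\label{th:fast}
On every problem of $\mathcal V(\delta,L,q,R)$, Algorithm \ref{alg:fast} makes at most $105L/\lambda_0$ evaluations, and
\begin{equation}\label{eq:fast}
\res(y)^2\le\frac52\lambda_0^2R^2+2\lambda_0\,\beta\left(\frac{\lambda_0}4\right)+4\sum_{j<m}\lambda_j\beta(\lambda_j).
\end{equation}
In particular, for $N\ge105$ and $\lambda_0=\max\{105L/N,\,4\delta R^{q-2}\}$, it makes at most $N$ evaluations, and
\begin{equation}\label{eq:rate}
\res(y)=O\left(\frac{LR}N+\sigma\right),
\end{equation}
with a constant that depends only on $q$.
\end{theorem}

\begin{proof}
For $j<m$ we have $\lambda_j<2L$, so $K_j\le8L/\lambda_j+9\le26L/\lambda_j$. The number of evaluations is $1+2\sum_jK_j\le105L/\lambda_0$.

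As in \eqref{eq:base}, the vector $\xi=g(y)+p_m-g(x_m)-\lambda_my$ belongs to $G(y)$. Put
\[
w_j=\xi+\lambda_jy-p_j,\qquad D_j=\lambda_j^2\|y-x_j\|^2 .
\]
Then $w_{j+1}=w_j+\lambda_j(y-x_{j+1})$ and $\|w_m\|^2=\|g(y)-g(x_m)\|^2\le D_m/4$.

The operator $g_j$ is $(1/\eta_j)$-Lipschitz. The basic inequality for the Mirror Prox step \cite{Nemirovski}, which does not use monotonicity, is
\[
2\eta_j\langle g_j(v_k),v_k-y\rangle\le\|z_k-y\|^2-\|z_{k+1}-y\|^2 .
\]
By \eqref{eq:defect}, $\langle w_j,v_k-y\rangle\le\langle g_j(v_k),v_k-y\rangle+\beta(\lambda_j)$. Averaging over $k$ gives $2\lambda_j\langle w_j,x_{j+1}-y\rangle\le2\lambda_j\beta(\lambda_j)+D_j/8$. Therefore
\begin{align*}
\|w_j\|^2&=\|w_{j+1}\|^2+2\lambda_j\langle w_j,x_{j+1}-y\rangle-\frac{D_{j+1}}4\\
&\le\|w_{j+1}\|^2+2\lambda_j\beta(\lambda_j)+\frac{D_j}8-\frac{D_{j+1}}4 .
\end{align*}
Let $B=\sum_{j<m}\lambda_j\beta(\lambda_j)$. Summing over $j$, we obtain
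\[
\|\xi+\lambda_0y\|^2\le\frac{\lambda_0^2}8\|y\|^2+2B .
\]
With $z=y-x_*$ and $\|y\|^2\le2\|z\|^2+2R^2$, it follows that
\[
\|\xi+\lambda_0z\|^2\le2\|\xi+\lambda_0y\|^2+2\lambda_0^2R^2\le\frac{\lambda_0^2}2\|z\|^2+\frac52\lambda_0^2R^2+4B .
\]
By \eqref{eq:defect} with $\lambda=\lambda_0/4$, the left-hand side is at least
\[
\|\xi\|^2+\frac{\lambda_0^2}2\|z\|^2-2\lambda_0\,\beta\left(\frac{\lambda_0}4\right).
\]
This proves \eqref{eq:fast}.

For the stated $\lambda_0$, the first term of \eqref{eq:fast} is $O(L^2R^2/N^2+\sigma^2)$, since $\delta R^{q-1}\le\sigma$. The other terms involve only values of $\beta$ on $[\delta R^{q-2},2L]$. They vanish for $q=2$. For $q<2$ we have
\[
\lambda\beta(\lambda)\le\delta^{\frac2{2-q}}\lambda^{\frac{2(1-q)}{2-q}} .
\]
If $q\ne1$, these bounds form a geometric progression. Its sum is controlled by the value at $\lambda=\delta R^{q-2}$ when $q>1$, and at $\lambda=2L$ when $q<1$. If $q=1$, each bound equals $\delta^2$, and $m\le\log_2(LR/\delta)$. In all cases the total is $O(\sigma^2)$.
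\end{proof}

\begin{remark}
For deterministic methods in high dimension, a residual of order $LR/N$ is unavoidable already for monotone operators \cite{ParkRyu,YoonRyu}. A residual of order $\sigma$ is unavoidable by Theorem \ref{th:exp} below. Thus both terms of \eqref{eq:rate} are optimal.
\end{remark}

\section{Exponential complexity below the threshold}\label{sec:exp}

In this section we show that a constant factor below the threshold, the dependence on the dimension is exponential. We start from the hardness of Brouwer's problem in the Euclidean norm. This fact is known: it combines the path construction of \cite{HPV} with its developments in \cite{Babichenko,Rubinstein}. We include a proof of the form that we need.

\begin{lemma}\label{lem:brouwer}
There is an absolute constant $C_0\ge1$ with the following property. Let $N+1\le\frac19e^{m/576}$. For every randomized method with $N$ evaluations, there is a $C_0$-Lipschitz map $h$ from $\R^m$ to its unit ball such that the output $x$ satisfies $\|x-h(x)\|\ge1/800$ with probability above $1/2$.
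\end{lemma}

\begin{proof}
Let $M=3(N+1)$, and let $u_1,\dots,u_M$ be unit vectors with
\begin{equation}\label{eq:almost}
|\langle u_i,u_j\rangle|\le1/12,\quad i\ne j .
\end{equation}
Let $\pi$ be the piecewise linear path with $\pi(0)=0$ and $\pi(i)=u_i$, extended by constants outside $[0,M]$. It is $2$-Lipschitz.

For $s,t\in[0,M]$, the difference $\pi(s)-\pi(t)$ is a combination of at most four vectors $u_i$. One of its coefficients has absolute value at least $\frac13\min\{|s-t|,1\}$. Taking the inner product with the corresponding $u_i$ gives
\begin{equation}\label{eq:path}
\|\pi(s)-\pi(t)\|\ge\tfrac14\min\{|s-t|,1\}.
\end{equation}

\emph{The map.}
Put $\rho=1/400$, and let $D(x)$ be the distance from $x$ to the path. In the tube $\{D\le2\rho\}$, define
\[
t(x)=\frac{\int_0^Ms\,w(s,x)\,ds}{\int_0^Mw(s,x)\,ds},\qquad w(s,x)=\left(3\rho-\|x-\pi(s)\|\right)_+ .
\]
The denominator is at least $\rho^2/4$. By \eqref{eq:path}, the support of $w(\cdot,x)$ has diameter at most $24\rho$. Hence $\|x-\pi(t(x))\|\le50\rho=1/8$.

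For points $x,x'$ of the tube with $\|x-x'\|\le\rho$, the union of the two supports has diameter at most $28\rho$. Since $w$ is $1$-Lipschitz in $x$, we get $|t(x)-t(x')|=O(\|x-x'\|)$ for such points.

Let $\zeta$ equal $2$ on $[0,\rho/2]$ and $-2$ on $[\rho,\infty)$. Let $\chi$ equal $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty)$. Interpolate both functions linearly, and set
\[
h(x)=\chi(D(x))\,\pi\left(t(x)+\zeta(D(x))\right),
\]
with $h=0$ outside the tube. This map takes values in the unit ball and is Lipschitz with an absolute constant.

\emph{The residual.}
We claim that $\|x-h(x)\|\ge\rho/2$, unless $x$ is in the tube and $t(x)>M-1$. Write $D=D(x)$ and $t=t(x)$.
\begin{itemize}
\item If $D\le\rho/2$, then $h(x)=\pi(t+2)$. By \eqref{eq:path}, the residual is at least $\frac14-\frac18$.
\item If $D>\rho/2$ and $h(x)$ lies on the path, the residual is at least $D$.
\item Otherwise $\rho<D<2\rho$, $t>2$, and $h(x)=\chi(D)\pi(t-2)$. Some $u_i$ has weight at least $1/2$ in $\pi(t)$ and does not occur in $\pi(t-2)$. The inner product with it shows that the residual is at least $\frac12-\frac2{12}-\frac18$.
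\end{itemize}

\emph{The queries.}
Draw the $u_i$ independently and uniformly from the sphere. Answer the $k$-th query $x_k$ by the same formulas, with $M$ replaced by $3k$. Then $x_k$ is independent of the vectors $u_i$ with $i\ge3k-2$. We regard the output as $x_{N+1}$.

For a unit vector $x$ and $0<\theta<1$, we have $\mathbb P(\langle u_i,x\rangle>\theta)\le e^{-m\theta^2/2}$ \cite{Ball}. Hence, with probability at least $1-2M^2e^{-m/288}\ge7/9$, condition \eqref{eq:almost} holds, and $\langle u_i,x_k\rangle\le1/4$ whenever $\|x_k\|\le2$ and $i\ge3k-2$.

On this event, $\|x_k-\pi(s)\|\ge\frac12-\frac1{12}-\frac14>3\rho$ for all $s\ge3k-2$. So all the answers equal $h(x_k)$. If the output is in the tube, then $t(x_{N+1})\le M-2$. The claim above applies, and averaging over the $u_i$ finishes the proof.
\end{proof}

To obtain the factor $\sqrt{\ln(LR/\delta)}$, we place copies of this map at all scales in orthogonal subspaces. Their squared residuals add, while their violations of monotonicity occur at different distances.

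\begin{theorem}\label{th:exp}
Let $J=\lfloor\log_2(LR/\delta)\rfloor$ if $q=1$, and $J=1$ otherwise. There is an absolute constant $c>0$ with the following property. Suppose that a randomized method with $N$ evaluations finds a point with $\res(x)\le c\sigma$, with probability at least $1/2$, on every problem of $\mathcal V(\delta,L,q,R)$ with $Q=\R^n$. Then
\[
N+2\ge\frac1{9J}\exp\left(\frac{\lfloor n/J\rfloor}{576}\right).
\]
\end{theorem}

\begin{proof}
We may assume that $m=\lfloor n/J\rfloor\ge1$. For $q\ge1$, set $r_j=2^{-j}R$, $j=1,\dots,J$. For $q<1$, set $r_1=(\delta/L)^{1/(2-q)}$. In all cases
\[
\sum_jr_j^2\le R^2,\qquad\delta r_j^{q-2}\le L,\qquad\delta^2\sum_jr_j^{2q-2}\ge\frac{\sigma^2}4 .
\]
Let $h$ be a $C_0$-Lipschitz map from $\R^m$ to its unit ball, and let $\Phi=I-h$. With $t=\|x-x'\|$,
\[
\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge t^2-\min\{C_0t^2,2t\}\ge-C_0\min\{t^2,1\}.
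\]
Split $x\in\R^n$ into blocks $x^{(1)},\dots,x^{(J)}\in\R^m$ and a remainder. Let $g$ vanish on the remainder, and let its $j$-th block be
\[
g^{(j)}(x)=\frac{\delta r_j^{q-1}}{4C_0}\,\Phi\left(\frac{x^{(j)}}{r_j}\right).
\]
Then $g$ is $L$-Lipschitz. By Brouwer's theorem, it has a zero of norm at most $R$. For $x,x'\in\R^n$ and $t=\|x-x'\|$,
\[
\langle g(x)-g(x'),x-x'\rangle\ge-\frac\delta4\sum_jr_j^q\min\left\{\frac{t^2}{r_j^2},1\right\}.
\]
For $J=1$ the sum is at most $t^q$. For $q=1$ it splits into two geometric progressions and is at most $4t$. Thus $g\in\mathcal V(\delta,L,q,R)$.

Take $c<1/(6400C_0)$. If $\|g(x)\|\le c\sigma$, then $\|\Phi(x^{(j)}/r_j)\|<1/800$ for some $j$. Simulating the method and testing the $J$ blocks of its output takes $J(N+1)$ evaluations of $h$. Lemma \ref{lem:brouwer} gives $J(N+1)+1>\frac19e^{m/576}$, which implies the stated bound.
\end{proof}

\begin{remark}
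The same bound holds on a compact set. Take for $Q$ the product of the balls $\|x^{(j)}\|\le r_j$, with the remaining coordinates equal to zero. Then $\langle g(x),\nu\rangle\ge0$ for every $\nu\in N_Q(x)$, so $\res(x)=\|g(x)\|$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined how accurately approximately monotone problems can be solved at a cost independent of the dimension. For fixed point problems with a Bernstein modulus, the threshold is exactly $\sqrt{E(\omega,R)}$. For Lipschitz $(\delta,q)$-monotone variational inequalities, it has the order $\sigma$ given in \eqref{eq:sigma}. The critical degree is $q=1$: the threshold stays bounded as the Lipschitz constant grows if and only if $q>1$. A sufficiently large constant factor above the threshold, these problems have the same complexity as monotone ones. A sufficiently large constant factor below it, their complexity is exponential.

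Three questions remain open. For Lipschitz variational inequalities with $q<1$, we know only the order of the threshold. We do not know whether the cost of reaching $\eps>\eps_*$ can be polynomial in $1/(\eps-\eps_*)$. Finally, just below the threshold we proved that the cost is unbounded as the dimension grows, but we did not determine its rate of growth.

\end{document}
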